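\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ent}{\bar{\Gamma}^{*}}
\newcommand{\Ing}{\Gamma^{\mathrm{In}}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\then}{\triangleright}

\begin{document}

\title{Unbounded Gaps for Linear Codes and Information Inequalities on the Three-Node Wiretap Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends a message to a destination through one relay, over two bundles of noiseless parallel channels. A key generated at the source must hide the message perfectly from each member of a given family of channel sets. Cheng and Tan conjectured that the least key-to-message ratio $\tau$ equals the bound given by Shannon-type inequalities and is attained by linear codes. We show that, as the numbers of channels grow, neither statement holds even up to a constant factor. First, nonlinear codes can use less key, by an arbitrarily large factor, than every code that obeys Ingleton's inequality. This covers all vector linear codes and their combinations over different fields. Second, $\tau$ can exceed the Shannon bound by an arbitrarily large factor, and this persists after any fixed finite list of information inequalities is added. Both results hold whether or not the destination must recover the key. If it must, the second gap is polynomial: for each list there are $\gamma>0$ and wiretap patterns with $\tau\to\infty$ on which the bound is at most $\tau^{1-\gamma}$. The main tool is a product that lets many nonlinear codes share the same channels. The polynomial gap and the extension to finite lists use a recent theorem of Chen and give no explicit exponent.
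\end{abstract}

\section{Introduction}

\subsection{The Size of the Key on a Three-Node Network}

A source S is joined to a relay R by $n_1$ noiseless channels, and R is joined to a destination D by $n_2$ more. The source holds a message $M$ and draws an independent key $K$. Each of several wiretappers reads a fixed set of channels and must learn nothing about $M$. The family of these sets is the \emph{wiretap pattern}, and the aim is to minimize $H(K)/H(M)$. Cheng and Tan \cite{CT} posed this problem in two versions. In Class-I the destination recovers $M$, and in Class-II it recovers $K$ as well.

For $n_1=n_2=3$ they compared routing with the \emph{Shannon bound}, the best lower bound that follows from Shannon-type inequalities, on all wiretap patterns. The two agreed on all but about two percent of them, and for several of the rest they found linear codes that meet the bound. They conjectured that, for all $n_1,n_2$ and in both classes, the Shannon bound is tight and linear codes attain it.

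\subsection{Related Results}

\subsubsection{Wiretap Networks}
The model goes back to Cai and Yeung \cite{CY}, who showed that linear codes are optimal when the wiretap sets are all channel sets of a given size. For a single hop and an arbitrary pattern, Cheng and Yeung \cite{ChY} proved that linear codes meet the cut-set bound. Secrecy capacity with restricted wiretap sets is NP-hard on general networks \cite{CHK}. On a one-relay network, Hayashi and Cai \cite{HC} found an advantage of nonlinear codes for a single transmission under an imperfect notion of secrecy.

\subsubsection{Limits of Linear Codes}
Linear network codes can be suboptimal \cite{DFZ05}, and networks can be built to encode arbitrary entropy vectors \cite{CG}. In index coding the loss can be polynomial \cite{LS,BKL}. The work closest to ours in method is that of Blasiak, Kleinberg and Lubetzky \cite{BKL}, who amplify constant gaps with lexicographic products. The better codes in \cite{LS,BKL} combine linear codes over two fields, so they still obey Ingleton's inequality \cite{Ing}. The number of receivers in those examples grows with the gap.

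\subsubsection{Limits of Information Inequalities}
Shannon-type inequalities do not describe entropy \cite{ZY} or network capacity \cite{DFZ07}, and no finite list of linear inequalities describes entropy \cite{Mat07b}. Chen \cite{Chen} recently realized the conic hull of any computably enumerable set of rational vectors as a common linear image of an entropy cone and a linear rank cone. These results concern exactness. In secret sharing there are limits on what Shannon-type inequalities \cite{Csi}, or inequalities in boundedly many variables \cite{MPY}, can prove. Those limits do not by themselves show that the true optimum is much larger.

\subsection{The Question We Ask}

Behind the conjecture of \cite{CT} is the question of how reliable the standard tools remain once a single relay is added to a point-to-point link. A small counterexample would leave them nearly intact. We therefore ask for much less than the conjecture does:
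\begin{quote}
\emph{On three nodes, do linear codes, or finitely many information inequalities, determine the size of the key up to a constant factor?}
\end{quote}

\subsection{Main Contribution and Techniques}

The answer is no for both tools and in both classes (Theorems \ref{thm:1} and \ref{thm:2}). In Class-II, every finite list of inequalities is off by a power of the optimum on suitable patterns.

Gaps are usually amplified by wiring copies of a small network together. With three nodes, the copies of a code must instead share the same channels. Linear codes can do this through tensor products, which nonlinear maps lack. We arrange the symbols in an array and let the relay apply one code along each axis in turn. The loss against a tensor product is at most a product of two defects (Lemma \ref{lem:product}). For a \emph{full} wiretapper, who learns nothing beyond what he reads on one of the two hops, the right order of the axes makes this loss vanish. Applying the inner code both before and after the outer code serves all full wiretappers at once.

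It remains to build gaps from full wiretappers. For Theorem \ref{thm:1} we nest copies of a wheel, which generalizes Example~2 of \cite{CT}. A code must either simulate a system with many decoders at some level of the nesting, or pay a fixed price at every level. For Theorem \ref{thm:2} we encode entropy vectors in patterns all of whose wiretappers are full. We then show that an inequality in boundedly many variables sees only a bounded part of a product, however many factors it has.

\subsection{Paper Organization}

Section \ref{sec:form} states the problem and the results. Section \ref{sec:prod} develops the product. Theorem \ref{thm:1} is proved in Section \ref{sec:lin} and Theorem \ref{thm:2} in Section \ref{sec:ineq}. Section \ref{sec:con} lists what remains open.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{CT}.
\begin{itemize}
\item[1.] The channels from S to R form a set $E_1$, those from R to D form a set $E_2$, and $E=E_1\sqcup E_2$. There are no capacity constraints. Channel $e$ carries a finite random variable $X_e$.
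\item[2.] $M$ and $K$ are independent and uniform on finite sets, and $H(M)>0$.
\item[3.] Encoding is deterministic: $H(X_{E_1}|M,K)=0$ and $H(X_{E_2}|X_{E_1})=0$.
\item[4.] In Class-I, $H(M|X_{E_2})=0$. In Class-II, $H(M,K|X_{E_2})=0$.
\item[5.] For a wiretap pattern $\cA\subseteq2^E$, we require $I(M;X_A)=0$ for all $A\in\cA$.
\item[6.] $\tau^{\one}$ and $\tau^{\two}$ are the infima of $H(K)/H(M)$ over all such codes in the two classes.
\end{itemize}

\subsection{The Bounds and the Main Theorems}

A \emph{polymatroid} on a finite set $V$ is a monotone submodular function $h:2^V\to\mathbb{R}$ with $h(\emptyset)=0$. We write $|h|=h(V)$, $h(A|B)=h(A\cup B)-h(B)$ and $I_h(A;B|Z)=h(A|Z)-h(A|B\cup Z)$. We call $A$ a \emph{function of} $B$ if $h(A|B)=0$. Given subsets $V_i\subseteq V$, possibly empty or overlapping, the polymatroid $J\mapsto h(\bigcup_{i\in J}V_i)$ is a \emph{substitution} of $h$.

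Let $\Gamma$ be the class of all polymatroids. Let $\Ent$ consist of the \emph{almost entropic} ones, that is, the limits of entropy functions. Let $\Ing$ consist of those that satisfy Ingleton's inequality
\begin{equation}\label{eq:ing}
I_h(A;B|Z)\le I_h(A;B|C\cup Z)+I_h(A;B|D\cup Z)+I_h(C;D|Z)
\end{equation}
for all pairwise disjoint $A,B,C,D,Z$.

Define $\lambda^{\one},\lambda^{\two}$ like $\tau^{\one},\tau^{\two}$, but allow only codes for which the entropy function of $(X_e)_{e\in E}$ lies in $\Ing$. This includes every vector linear code over every finite field \cite{Ing}, and every parallel combination of such codes.

An \emph{outer bound} is a semialgebraic set $\Sigma\subseteq\mathbb{R}^{2^k}$, for some $k$, that contains all almost entropic polymatroids on $[k]=\{1,\dots,k\}$. Any finite list of linear or polynomial inequalities valid on $\Ent$ defines one. A polymatroid \emph{passes} $\Sigma$ if all its substitutions on $[k]$ lie in $\Sigma$. Let $\beta^{\one}_\Sigma,\beta^{\two}_\Sigma$ be the infima of $h(K)/h(M)$ over the polymatroids on $E\cup\{M,K\}$ that pass $\Sigma$, have $h(M)>0$ and $I_h(M;K)=0$, and satisfy the equations in items 3--5. When $\Sigma$ is the whole space we drop the subscript and obtain the Shannon bound.

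In each class $\beta\le\beta_\Sigma\le\tau\le\lambda$. Each Class-I quantity is at most its Class-II counterpart, so a comparison across the classes, as below, gives a gap in both classes for the same pattern.

\begin{Theorem}\label{thm:1}
For every $C>1$ there exist
\begin{itemize}
\item[(a)] a three-node network and a wiretap pattern with $1+\lambda^{\one}\ge C(1+\tau^{\two})$;
\item[(b)] a three-node network and a wiretap pattern with $1+\tau^{\one}\ge C(1+\beta^{\two})$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm:2}
Let $\Sigma$ be an outer bound.
\begin{itemize}
\item[(a)] For every $C>1$ there are a three-node network and a wiretap pattern with $1+\tau^{\one}\ge C(1+\beta^{\two}_\Sigma)$.
\item[(b)] There are $\gamma=\gamma(\Sigma)>0$ and a sequence of three-node networks and wiretap patterns with $\tau^{\two}\to\infty$ and $\beta_\Sigma^{\two}\le(\tau^{\two})^{1-\gamma}$.
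\end{itemize}
\end{Theorem}

Every wiretap set that we construct misses a channel of each hop. Sending additive shares of $M$ along all $n_1n_2$ paths is then secure, so all these quantities are finite.

\subsection{Operations on Polymatroids}

A class of polymatroids is \emph{constructive} if it has a nonzero member and is closed under
\begin{itemize}
\item[(O1)] substitution;
\item[(O2)] nonnegative linear combinations on a common ground set;
\item[(O3)] replacing $h$ by $J\mapsto\min\{h(J),h(J\cup Z)-t\}$, where $Z\subseteq V$ and $0\le t\le h(Z)$.
\end{itemize}
Informally, (O3) conditions on a random hash of $Z$ of size $t$.

\begin{Fact}[Mat\'u\v{s} \cite{Mat07a}; Mat\'u\v{s} and Csirmaz {\cite[Sec.~2.4, Lemma~3]{MC}}]
The classes $\Gamma$ and $\Ent$ are closed under (O3). Being convex cones closed under substitution, they are constructive.
\end{Fact}

A constructive class contains every polymatroid $J\mapsto\mathbf{1}[J\cap Z\neq\emptyset]$ and is closed under direct sums. It is also closed under the \emph{principal extension} on $Z$ of size $t$, which adds an element $z$ with
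\[
h(J\cup\{z\})=\min\{h(J)+t,\ h(J\cup Z)\}.
\]
To obtain it, add an independent element $z$ of rank $t$ and apply (O3) to $Z\cup\{z\}$ and $t$.

We also use (O3) in iterated form. Let $f$ be a polymatroid on $V\sqcup Z$, and let $t$ be a nonnegative measure on $Z$ with $t(Y)\le f(Y)$ for all $Y\subseteq Z$. This condition allows (O3) to be applied to each $z\in Z$ in turn, with the value $t(z)$. Restricting the result to $V$ gives
\begin{equation}\label{eq:min}
h(J)=\min_{Y\subseteq Z}\{f(J\cup Y)-t(Y)\}.
\end{equation}

A \emph{minor} of $h$ is a polymatroid $J\mapsto h(\bigcup_{i\in J}V_i\,|\,Z)$ with $Z$ and the $V_i$ pairwise disjoint. We say that it conditions on $Z$ and \emph{merges} each $V_i$. \emph{Tightening} at $v$ subtracts $h(v|V\setminus\{v\})$ from the rank of every set containing $v$. A \emph{converse class} is a closed convex cone on each ground set and is closed under minors and tightening.

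Conditioning and tightening are instances of (O3), so $\Ent$ is a converse class. So is $\Ing$, since tightening changes no term of \eqref{eq:ing}. On a fixed ground set, the members of a converse class with $|h|\le c$ form a compact set. Hence a finite system of non-strict linear constraints that has no solution among them still has none when relaxed by a small $\eta>0$.

\begin{Fact}[Chan and Yeung \cite{ChanY}]\label{fact:qu}
Let $h\in\Ent$ with $|h|=1$. There are finite sets $\Omega$ of tuples indexed by $V$, with $n=|\Omega|\to\infty$, such that each coordinate projection $\pi_J$ takes $n^{h(J)+o(1)}$ values on $\Omega$, all equally often.
\end{Fact}

Here $\Omega$ is a Cartesian power of the set of coset tuples in the group approximation of \cite{ChanY}. From now on, $\cC$ denotes a constructive class and $\cD$ a converse class.

\subsection{Weighted Patterns}

We describe a wiretapper by the channels he misses. We write a subset of $E$ as a \emph{rectangle} $B=(S,T)$, with rows $S\subseteq E_1$ and columns $T\subseteq E_2$. The set $E$ itself is the rectangle $(E_1,E_2)$. The \emph{hidden rank} of $B$ is
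\[
d_h(B)=d_h(S,T)=h(E\,|\,E\setminus B).
\]
It is monotone and supermodular. If $h(E|E_1)=0$, then $d_h(\emptyset,T)=0$. So for disjoint $S,S'$ and disjoint $T,T'$,
\begin{align}
d_h(S\cup S',T)&\ge d_h(S,T)+d_h(S',T),\label{eq:row}\\
d_h(S,T\cup T')&\ge d_h(S,T)+d_h(S,T')-d_h(S,\emptyset).\label{eq:col}
\end{align}
We call $h$ \emph{lossless} if $h(E|E_1)=h(E|E_2)=0$. In that case the last term of \eqref{eq:col} vanishes. A lossless $\phi$ is \emph{reversible} if its restrictions to $E_1$ and to $E_2$ are probability measures. It models a bijection at the relay with independent inputs and independent outputs.

A \emph{weighted pattern} $\cP$ is a finite set of pairs $(B,\delta)$, where $B$ is a rectangle and $\delta>0$ is its \emph{demand}. Zero demands that arise in a construction are discarded. A polymatroid \emph{meets} $\cP$ if $d_h(B)\ge\delta$ for all $(B,\delta)\in\cP$. Put
\begin{align*}
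\val^{\two}_{\cD}(\cP)&=\inf\{|h|: h\in\cD\text{ is lossless and meets }\cP\},\\
\val^{\one}_{\cD}(\cP)&=\inf\{|h|: h\in\cD,\ h(E|E_1)=0,\ d_h(S,T)-d_h(S,\emptyset)\ge\delta\text{ for all }((S,T),\delta)\in\cP\}.
\end{align*}
We seek weighted patterns that have a large value in $\cD$ but are met by a reversible member of $\cC$, whose total rank is $1$.

\section{A Product of Nonlinear Codes}\label{sec:prod}

\subsection{The Ordered Product}

Let $\phi$ be reversible. A rectangle $B=(S,T)$ satisfies $d_\phi(B)\le\min\{\phi(S),\phi(T)\}$. We call it \emph{input-full} if $d_\phi(B)=\phi(S)$, \emph{output-full} if $d_\phi(B)=\phi(T)$, and \emph{full} in either case. Every $(S,E_2)$ is input-full and every $(E_1,T)$ is output-full. Rectangles are multiplied by $(S,T)\times(S',T')=(S\times S',T\times T')$.

The next construction composes two polymatroids in the manner of Schrijver's linking systems \cite{Sch}. An expression like the one in its proof appears in the submodular couplings of \cite{BGI}.

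\begin{Lemma}\label{lem:product}
Let $\phi,\psi\in\cC$ be reversible on $E$ and $F$. There is a reversible $\phi\then\psi\in\cC$ on $(E_1\times F_1)\sqcup(E_2\times F_2)$, with the product measure on each hop, such that for all $B=(S,T)$ and $B'=(S',T')$,
\begin{equation}\label{eq:product}
d_{\phi\then\psi}(B\times B')\ge d_\phi(B)d_\psi(B')-\big(\phi(T)-d_\phi(B)\big)\big(\psi(S')-d_\psi(B')\big).
\end{equation}
The last term vanishes if $B$ is output-full or $B'$ is input-full.
\end{Lemma}

\begin{proof}
Let $G_1=E_1\times F_1$, $Z=E_2\times F_1$ and $G_2=E_2\times F_2$. On $G_1\sqcup Z$, let $\phi'$ be the direct sum over $j\in F_1$ of the copies $\psi(j)\phi$. On $Z\sqcup G_2$, let $\psi'$ be the direct sum over $i\in E_2$ of the copies $\phi(i)\psi$. Both are reversible, and both restrict to the product measure $t$ on $Z$. Define
\[
(\phi\then\psi)(J)=\min_{Y\subseteq Z}\big\{\phi'((J\cap G_1)\cup Y)+\psi'(Y\cup(J\cap G_2))-t(Y)\big\}.
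\]
This has the form \eqref{eq:min} with $f(Y)=2t(Y)$, so it lies in $\cC$. For $J\subseteq G_1$ the expression in braces is $\phi'(J\cup Y)$, and the minimum is $\phi'(J)$. Likewise it is $\psi'(J)$ for $J\subseteq G_2$. For $J=G_1\cup G_2$ it is $2-t(Z)=1$. Thus $\phi\then\psi$ is reversible, with the stated measures.

Let $J$ be the complement of $B\times B'$ and take $Y=Z\setminus(T\times S')$. Then
\[
(\phi\then\psi)(J)\le\big(1-\psi(S')d_\phi(B)\big)+\big(1-\phi(T)d_\psi(B')\big)-\big(1-\phi(T)\psi(S')\big),
\]
which rearranges to \eqref{eq:product}.
\end{proof}

Longer products are bracketed from the left. Consider $\psi\then\phi\then\psi$. For rectangles $B\subseteq E$ and $B'\subseteq F$, put $\widehat B=F\times B\times F$. If $B$ is full for $\phi$, put
\[
B*B'=\begin{cases}B'\times B\times F&\text{if $B$ is input-full},\\ F\times B\times B'&\text{otherwise}.\end{cases}
\]
For a polymatroid $h$ on the ground set of this product, let $\widehat h$ be the minor on $E$ that merges channels with the same middle coordinate. Then $d_{\widehat h}(B)=d_h(\widehat B)$.

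\begin{Lemma}\label{lem:sandwich}
Let $\chi=\psi\then\phi\then\psi$.
\begin{itemize}
\item[(a)] $d_\chi(\widehat B)\ge d_\phi(B)$ for every $B$, and $d_\chi(B*B')\ge d_\phi(B)d_\psi(B')$ for every full $B$ and every $B'$.
\item[(b)] Let $h\in\cD$ be lossless, $B$ full, $\delta>0$, and $\cP'$ a weighted pattern on $F$. If $d_h(B*B')\ge\delta\delta'$ for all $(B',\delta')\in\cP'$, then $d_{\widehat h}(B)\ge\delta\val^{\two}_\cD(\cP')$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:product} twice. The rectangle $F$ is full in both senses. This settles $\widehat B$, and also $B*B'$ when $B$ is input-full. If $B$ is output-full, the first application shows that $F\times B$ is output-full for $\psi\then\phi$, so the second has no loss either.

(b) Condition $h$ on the complement of $\widehat B$. Merge the channels of $\widehat B$ by their first coordinate if $B$ is input-full, and by their third otherwise. The resulting minor $f\in\cD$ on $F$ has $d_f(B')=d_h(B*B')$ for all $B'$. So $f$ is lossless, $f/\delta$ meets $\cP'$, and $|f|=d_{\widehat h}(B)$.
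\end{proof}

\subsection{From Class-II to Class-I}

In Class-I the relay may discard information, and Lemma \ref{lem:sandwich}(b) does not apply. We show that in a long product there is a level at which discarding does not help.

\begin{Proposition}\label{prop:class}
Suppose that a reversible $\phi\in\cC$ meets $\cP$ and that $\val^{\two}_\cD(\cP)>c>0$. Then some reversible member of $\cC$ meets a weighted pattern $\cP'$ with $\val^{\one}_\cD(\cP')\ge c$.
\end{Proposition}

\begin{proof}
By compactness there is $\eta>0$ such that no $f\in\cD$ with $|f|\le c$, $f(E|E_1)=0$ and $f(E|E_2)\le\eta$ meets $\cP$. Take an integer $k\ge c/\eta$. For $0\le j<k$, $u\in E_1^j$ and $((S,T),\delta)\in\cP$, put into $\cP'$ the rectangle
\[
\big(E_1^{k-j-1}\times S\times\{u\},\ \ E_2^{k-j-1}\times T\times E_2^{j}\big)
\]
with demand $\delta\prod_i\phi(u_i)$. Its factors before $(S,T)$ equal $E$, and those after it are input-full. By Lemma \ref{lem:product}, the $k$-fold product $\phi\then\cdots\then\phi$ meets $\cP'$.

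Suppose that $h$ satisfies the constraints of $\val^{\one}_\cD(\cP')$ and $|h|\le c$. For $0\le j\le k$ and $u\in E_1^j$, let $S_u=E_1^{k-j}\times\{u\}$ and $\ell_j=\sum_{u\in E_1^j}d_h(S_u,\emptyset)$. By \eqref{eq:row}, $c\ge\ell_0\ge\dots\ge\ell_k\ge0$. Choose $j$ with $\ell_j-\ell_{j+1}\le\eta$.

For each $u\in E_1^j$, condition $h$ on the first-hop channels outside $S_u$ and merge all other channels by coordinate $k-j$. Let $f\in\cD$ be the sum of these minors on $E$. Then $f(E|E_1)=0$, and $|f|\le c$ by \eqref{eq:row}. Summing the demands over $u$ gives $d_f(S,T)-d_f(S,\emptyset)\ge\delta$ for each member of $\cP$. With $t_i=d_f(\{i\},\emptyset)=f(i|E\setminus\{i\})$ we also have
\[
d_f(E_1,\emptyset)=\ell_j,\qquad \sum_{i\in E_1}t_i=\ell_{j+1}.
\]
Tighten $f$ at every $i\in E_1$. The result $f'\in\cD$ has $d_{f'}(S,T)=d_f(S,T)-\sum_{i\in S}t_i$. By \eqref{eq:row} the sum is at most $d_f(S,\emptyset)$, so $f'$ meets $\cP$. Moreover $|f'|\le c$, $f'(E|E_1)=0$ and $f'(E|E_2)=\ell_j-\ell_{j+1}\le\eta$. This contradicts the choice of $\eta$.
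\end{proof}

\subsection{From Weighted Patterns to Wiretap Patterns}

The model requires exact secrecy and exact decoding, while $\Ent$ is defined by limits. We bridge the two with sunflowers. A passage from almost entropic ranks to perfect schemes is also made, for secret sharing, in \cite{Dual}.

\begin{Fact}[Bell, Chueluecha and Warnke \cite{BCW}, sharpening \cite{ALWZ}]\label{fact:sun}
There is a constant $\kappa$ such that, for all integers $p,k\ge2$, any family of at least $(\kappa p\log k)^k$ distinct $k$-element sets contains $p$ sets whose pairwise intersections all coincide.
\end{Fact}

\begin{Lemma}\label{lem:code}
Let $0<\epsilon\le1$. If $h\in\Ent$ is lossless, $|h|=1$ and $h(A)\le1-\epsilon$ for all $A\in\cA$, then $1+\tau^{\two}\le1/\epsilon$.
\end{Lemma}

\begin{proof}
Take $\Omega$ from Fact \ref{fact:qu}. Each tuple agrees on $E_1$ or on $E_2$ with at most $n^{o(1)}$ others. A greedy choice gives $\Omega'\subseteq\Omega$ of size $n^{1-o(1)}$ on which both $\pi_{E_1}$ and $\pi_{E_2}$ are injective. Let $a=|\cA|$ and
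\[
k=2+\sum_{A\in\cA}|\pi_A\Omega|\le n^{1-\epsilon+o(1)}.
\]
The \emph{profile} of a subset of $\Omega'$ records how often each $\pi_A$ takes each value on it. For a $k$-element subset this is a list of fewer than $k$ nonnegative integers with sum $ak$, so there are at most $2^{(a+1)k}$ profiles. Hence at least $(|\Omega'|/(2^{a+1}k))^k$ such subsets share one profile.

By Fact \ref{fact:sun}, some $p\ge n^{\epsilon-o(1)}$ of them have a common pairwise intersection. Removing it leaves disjoint nonempty sets $W_1,\dots,W_p$ with equal profiles and a common size $k'\le k$. Let $M$ be uniform on $[p]$ and $K$ uniform on $[k']$, and let $X_E$ be the $K$th tuple of $W_M$. Each hop determines $X_E$, and thus $(M,K)$. Equality of the profiles says that $X_A$ is independent of $M$ for all $A\in\cA$. Finally, $H(K)/H(M)\le(1-\epsilon)/\epsilon+o(1)$.
\end{proof}

\begin{Proposition}\label{prop:real}
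Suppose that a reversible $\phi\in\cC$ meets a nonempty $\cP$, whose smallest demand is $\epsilon$. There are a three-node network and a wiretap pattern such that:
\begin{itemize}
\item[(a)] in each class, $1+\tau\ge\val_{\Ent}(\cP)/(2\epsilon)$ and $1+\lambda\ge\val_{\Ing}(\cP)/(2\epsilon)$;
\item[(b)] if every member of $\cC$ passes $\Sigma$, then $1+\beta^{\two}_\Sigma\le1/\epsilon$;
\item[(c)] if $\cC=\Ent$, then $1+\tau^{\two}\le1/\epsilon$.
\end{itemize}
\end{Proposition}

\begin{proof}
For each demand $\delta$ let $a_\delta=\lfloor\delta/\epsilon\rfloor\ge\delta/(2\epsilon)$, and let $q$ be a common multiple of these integers. The network has first hop $E_1$ and second hop $[q]\times E_2$. For each $((S,T),\delta)\in\cP$ and each $U\subseteq[q]$ of size $q/a_\delta$, the complement of $(S,U\times T)$ is a wiretap set. Both $S$ and $T$ are nonempty, because $d_\phi(S,T)>0$.

(a) Given a code, let $h$ be the entropy function of its channels, in units in which $H(M)=\epsilon$. For the wiretap set $A$ just described, $d_h(S,U\times T)-d_h(S,\emptyset)$ is the entropy of the second hop given $X_A$. This is at least $H(M|X_A)=\epsilon$. Partition $[q]$ into $a_\delta$ such sets $U$ and apply \eqref{eq:col} to get
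\[
d_h(S,[q]\times T)-d_h(S,\emptyset)\ge a_\delta\epsilon\ge\delta/2.
\]
After merging each $[q]\times\{e\}$, the polymatroid $2h$ therefore satisfies the constraints of $\val^{\one}(\cP)$. For a Class-II code it is also lossless. Now use $|h|\le H(M)+H(K)$.

(b), (c) Let $\sigma\in\cC$ be the reversible polymatroid with one input, split into $q$ equal outputs. By Lemma \ref{lem:product}, $h=\sigma\then\phi$ gives $(S,U\times T)$ hidden rank at least $\delta/a_\delta\ge\epsilon$. So $h(A)\le1-\epsilon$ for every wiretap set, and (c) follows from Lemma \ref{lem:code}. For (b), add $M$ and $K$ as principal extensions on the whole ground set, of sizes $\epsilon$ and $1-\epsilon$. Then $h(M)+h(K)=h(\{M,K\})=|h|=1$, each hop has rank $1$, and $h(M|A)=\epsilon$ for every wiretap set. All constraints of $\beta^{\two}_\Sigma$ hold.
\end{proof}

\section{On the Sub-optimality of Linear Codes and the Shannon Bound}\label{sec:lin}

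In this section $(\cC,\cD)$ is either $(\Ent,\Ing)$ or $(\Gamma,\Ent)$. In both cases $\cC\not\subseteq\cD$. The second case is due to Zhang and Yeung \cite{ZY}. For the first, the standard example takes independent fair bits $C,D$ with $A=\max(C,D)$ and $B=\min(C,D)$. With $Z=\emptyset$, the right side of \eqref{eq:ing} is zero and the left side is positive.

\subsection{Systems with Many Decoders}

We first amplify the gap in a setting without topology, following the lexicographic idea of \cite{BKL}. An \emph{access system} on $V$ consists of a nonempty family $\cQ$ of \emph{decoding sets} and finitely many \emph{requirements} $(A,\delta)$ with $A\subseteq V$. A polymatroid $g$ \emph{satisfies} it if $g(V|Q)=0$ for all $Q\in\cQ$ and $g(V|A)\ge\delta$ for all requirements. Its \emph{value} is the infimum of $|g|$ over the $g\in\cD$ that satisfy it.

\begin{Lemma}\label{lem:access}
For every $c$ there is an access system of value greater than $c$ that is satisfied by some $g\in\cC$ with $|g|=1$.
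\end{Lemma}

\begin{proof}
Take $g\in\cC\setminus\cD$ on $[N]$ with $|g|=1$. For each $A\subseteq[N]$, add a principal extension $z_A$ on $[N]$ of size $1-g(A)$. The extension satisfies the system with decoding sets $A\cup\{z_A\}$ and requirements $(A,1-g(A))$ and $(\{z_A\},g(A))$. Suppose that $h\in\cD$ satisfies this system with $|h|\le1$. Then $|h|=1$, by the requirement for $A=\emptyset$. Also $g(A)\le1-h(z_A)\le h(A)\le g(A)$ for all $A$, so $g\in\cD$, which is false. By compactness the value exceeds $1$.

It now suffices to square the value. Let a system on $V$ of value $v$ be satisfied by $g\in\cC$ with $|g|=1$. For each requirement $t=(A,\delta)$ take a new copy $V_t$ of $V$, and mark copies of subsets by the subscript $t$. The new system on $V\sqcup\bigsqcup_tV_t$ has the decoding sets $Q$ and $A\cup Q_t$ for $Q\in\cQ$. Its requirements are $(A\cup A'_t,\delta\delta')$, for all old requirements $t=(A,\delta)$ and $(A',\delta')$. With $\theta_t=1-g(A)\ge\delta$, it is satisfied by
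\[
J\mapsto\min\Big\{1,\ g(J\cap V)+\sum_t\theta_t\,g(J\cap V_t)\Big\},
\]
which arises from a direct sum by (O3). If $h\in\cD$ satisfies the new system, then $h(\cdot|A)/\delta$ satisfies the old one on $V_t$ whenever $\delta>0$. Hence $h(V|A)\ge h(V_t|A)\ge\delta v$. So $h/v$ satisfies the old system on $V$, and $|h|\ge v^2$.
\end{proof}

\subsection{The Wheel}

Fix an access system and a polymatroid $g$ as in Lemma \ref{lem:access}. List the decoding sets as $Q_1,\dots,Q_{m-1}$ and put $Q_0=Q_m=V$. Take a cycle on the vertices $0,\dots,m$, in which the \emph{link} $r_i$ joins $i-1$ and $i$ modulo $m+1$. Vertex $i$ carries a \emph{spoke} $\Lambda_i=\{i\}\times Q_i$, whose channel $(i,v)$ has \emph{label} $v$. The two hops are
\[
E_1=\Lambda_0\cup\{r_1,\dots,r_m\},\qquad E_2=\Lambda_1\cup\dots\cup\Lambda_m\cup\{r_0\}.
\]
Let $B_i$ consist of the spoke and the two links at vertex $i$. As rectangles,
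\[
B_0=(\Lambda_0\cup\{r_1\},\{r_0\}),\qquad B_i=(\{r_i,r_{i+1}\},\Lambda_i)\ \ (0<i<m),\qquad B_m=(\{r_m\},\Lambda_m\cup\{r_0\}).
\]
Let $W$ be the union of all spokes, and let $W_A\subseteq W$ consist of the channels whose labels are not in $A$.

\begin{Example}
Let $m=2$ and treat each spoke as one channel. Number $\Lambda_0,r_2,r_1,\Lambda_2,r_0,\Lambda_1$ from $1$ to $6$. The complements of $W,B_1,B_2,B_0$ are $\{2,3,5\}$, $\{1,4,5\}$, $\{1,3,6\}$ and $\{2,4,6\}$. This is the pattern with which Cheng and Tan showed that coding beats routing \cite[Example~2]{CT}.
\end{Example}

\begin{Lemma}\label{lem:wheel}
There is a reversible $\phi\in\cC$ on $E$ for which every $B_i$ is full, $d_\phi(B_i)=1/(m+1)$, and $d_\phi(W_A)\ge\delta/(m+1)$ for every requirement $(A,\delta)$.
\end{Lemma}

\begin{proof}
The links in a set $J\subseteq E$ divide the vertices into connected components $U$. Let $J_U$ be the set of labels of the spoke channels of $J$ at vertices of $U$, and put
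\[
\omega(J)=\sum_U\big(|U|-1+g(J_U)\big).
\]
Adding a spoke channel with label $v$ in $U$ raises $\omega$ by $g(v|J_U)$. Adding a link raises it by $1-I_g(J_U;J_{U'})$ if the link joins distinct components $U,U'$, and by $0$ otherwise. These increments are nonnegative and do not increase as $J$ grows. So $\omega\in\Gamma$.

Suppose that $g\in\Ent$, and take $\Omega$ from Fact \ref{fact:qu}. Let $s_0,\dots,s_m$ be independent uniform permutations of $\Omega$. Assign $s_{i-1}^{-1}\circ s_i$ to the link $r_i$, and the map $\pi_v\circ s_i$ to the channel $(i,v)$. Different components are independent. The links of a component $U$ have entropy $(|U|-1)\log n!$ and are independent of any one $s_i$ with $i\in U$. Given them, the spoke variables of $J$ in $U$ are equivalent to $\pi_{J_U}\circ s_i$. If $\pi_{J_U}$ takes $a$ values, this map has entropy
\[
\log\frac{n!}{((n/a)!)^a}=n\log a+O(n)=\big(g(J_U)+o(1)\big)\log n!.
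\]
Dividing by $\log n!$ shows that $\omega\in\Ent$. Thus $\omega\in\cC$ in both cases.

The formula gives $\omega(E)=\omega(E_1)=\omega(E_2)=m+1$, $\omega(E\setminus B_i)=m$ and $\omega(E\setminus W_A)=m+g(A)$. Every link and every whole spoke has rank $1$. It remains to make the channels within a spoke independent. Order each $Q_i$, and replace $(i,v)$ by a principal extension on it, whose size is the rank of $v$ in $g$ given the earlier labels of $Q_i$. Each new channel is a function of the old one, so no rank increases. By induction along the order, each initial segment of a spoke keeps its rank. Hence each old spoke is a function of the new one, whose channel ranks sum to $1$.

Dividing by $m+1$ gives a reversible $\phi$ with the stated hidden ranks. The rectangles $B_0,\dots,B_{m-1}$ are output-full, and $B_m$ is input-full.
\end{proof}

\begin{Lemma}\label{lem:cut}
Every lossless $h$ on $E$ satisfies, for $0<j<m$,
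\[
|h|\ge d_h(W)+\sum_{i=1}^m d_h(B_i)\qquad\text{and}\qquad |h|\ge d_h(W\setminus\Lambda_j)+\sum_{i=0}^m d_h(B_i).
\]
\end{Lemma}

\begin{proof}
By monotonicity, \eqref{eq:row} and \eqref{eq:col}, we have $d_h(B\cup B')\ge d_h(B)+d_h(B')$ whenever $B,B'\subseteq E$ share no row or share no column. We apply this repeatedly to unions of the listed rectangles. The rectangle $W$ shares no row with $B_1,\dots,B_m$, and these have disjoint columns. This proves the first inequality.

For the second, split off $B_j$, which shares no column with the others. The rest fall into the groups $\{B_{j+1},\dots,B_m\}$ and $\{W\setminus\Lambda_j,B_0,\dots,B_{j-1}\}$, which share no row. The members of the first group have disjoint columns. In the second, split off $B_0$, whose only column is $r_0$. Then split off $W\setminus\Lambda_j$, whose rows are $\Lambda_0$. The remaining $B_1,\dots,B_{j-1}$ have disjoint columns.
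\end{proof}

\subsection{Nesting the Wheel}

\begin{Proposition}\label{prop:nest}
For every $c>0$, some reversible member of $\cC$ meets a weighted pattern $\cP$ with $\val^{\two}_\cD(\cP)>c$.
\end{Proposition}

\begin{proof}
Build the wheel from an access system of value greater than $c+1$. By compactness there is $\eta\in(0,1]$ such that no $f\in\cD$ on $V$ has
\begin{equation}\label{eq:near}
|f|\le c+1,\qquad f(V|Q)\le\eta\ \text{ for all }Q\in\cQ,\qquad f(V|A)\ge\delta\ \text{ for all requirements}.
\end{equation}
Let $\cP_0$ be the empty pattern with one channel in each hop, and let $\phi_0$ be the reversible polymatroid there. With $\phi$ from Lemma \ref{lem:wheel}, define $\phi_{k+1}=\phi_k\then\phi\then\phi_k$ and
\[
\cP_{k+1}=\Big\{\Big(B_i*B',\frac{\delta'}{m+1}\Big):0\le i\le m,\ (B',\delta')\in\cP_k\Big\}\ \cup\ \Big\{\Big(\widehat{W_A},\frac{\delta}{m+1}\Big):(A,\delta)\text{ a requirement}\Big\}.
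\]
By Lemma \ref{lem:sandwich}(a) and induction, $\phi_k$ meets $\cP_k$. Let $v_k=\val^{\two}_\cD(\cP_k)$. We claim that $v_{k+1}\ge v_k+\eta/(m+1)$ whenever $v_k\le c$. This proves the proposition.

If the claim fails, some lossless $h\in\cD$ meets $\cP_{k+1}$ with $|h|\le v_k+\eta/(m+1)$. By Lemma \ref{lem:sandwich}(b), $d_{\widehat h}(B_i)\ge v_k/(m+1)$ for every $i$. Lemma \ref{lem:cut} then gives
\[
(m+1)\,d_{\widehat h}(W)\le v_k+\eta\le c+1,\qquad (m+1)\,d_{\widehat h}(W\setminus\Lambda_j)\le\eta\quad(0<j<m).
\]
Condition $(m+1)\widehat h$ on all links and merge the spoke channels by label. The resulting $f\in\cD$ on $V$ has $f(V|A)=(m+1)d_{\widehat h}(W_A)$ for all $A\subseteq V$. Since $W_\emptyset=W$ and $W_{Q_j}\subseteq W\setminus\Lambda_j$, it satisfies \eqref{eq:near}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Propositions \ref{prop:nest} and \ref{prop:class}, with $c=2C$, give a weighted pattern that is met by a reversible member of $\cC$ and has $\val^{\one}_\cD\ge2C$. For $(\cC,\cD)=(\Ent,\Ing)$, parts (a) and (c) of Proposition \ref{prop:real} give Theorem \ref{thm:1}(a). For $(\Gamma,\Ent)$, parts (a) and (b) give Theorem \ref{thm:1}(b).
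\end{proof}

\section{On the Looseness of Finitely Many Inequalities}\label{sec:ineq}

The rectangles $W_A$ need not be full, which is why the gap above grows only additively. A pattern with a gap in which all rectangles are full would make it grow geometrically. We now find such a pattern for every outer bound.

\subsection{Patterns with Only Full Rectangles}

A \emph{dependency system} consists of a nonnegative measure $\mu$ on $E$ with $\mu(E_1)=\mu(E_2)$ and, for each channel $e$, a set $P_e$ of channels of the other hop. A \emph{solution} is a polymatroid that equals $\mu$ on the subsets of each hop and in which every $e$ is a function of $P_e$. If $\mu(E_1)=1$, every solution is reversible.

\begin{Lemma}\label{lem:dep}
Let $\mu(E_1)=1$, and let $\cP$ consist of the rectangles $B_e=\{e\}\cup\{y:e\in P_y\}$ with demands $\mu(e)$. Every solution meets $\cP$ and makes all $B_e$ full. If there is no almost entropic solution, then $\val^{\two}_{\Ent}(\cP)>1$.
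\end{Lemma}

\begin{proof}
Let $e\in E_1$. In a solution, every channel outside $B_e$ is a function of $E_1\setminus\{e\}$. So $B_e$ has hidden rank $\mu(e)$ and is input-full. The case $e\in E_2$ is symmetric.

By compactness, it remains to show that a lossless $h$ that meets $\cP$ with $|h|\le1$ is a solution. For $e\in E_1$ we have $h(e|E_1\setminus\{e\})\ge d_h(B_e)\ge\mu(e)$. The chain rule gives $h(J)\ge\mu(J)$ and $h(E_1|J)\ge1-\mu(J)$ for all $J\subseteq E_1$. Hence $h=\mu$ on the subsets of $E_1$. Now let $y\in E_2$. For $e\in E_1\setminus P_y$ we have $y\notin B_e$, so $h(e\,|\,(E_1\setminus\{e\})\cup\{y\})\ge\mu(e)$. The chain rule gives $h(E_1|P_y\cup\{y\})\ge1-\mu(P_y)$, that is, $h(P_y\cup\{y\})\le h(P_y)$. The same argument applies with the hops exchanged.
\end{proof}

The next system is a reversible form of an index code. It combines the encoding of rank functions by index codes \cite{ESG,BKL} with a device for repeated demands like that of \cite{MCJ}.

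\begin{Lemma}\label{lem:encode}
For each $N$ there are channels, sets $P_e$, and a measure $\mu_g$ that depends linearly on a polymatroid $g$ on $[N]$, such that:
\begin{itemize}
\item[(a)] $g$ is a minor of every solution for $\mu_g$;
\item[(b)] if $g$ is the rank function of $N$ subspaces over $\mathbb{F}_2$, then $\mu_g$ has an entropic solution.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $r=|g|$ and $V=[N]\cup\{p_A,q_A:A\subseteq[N]\}$. Give $v\in[N]$ the size $s_v=g(v)$, give $p_A$ the size $g(A)$, and give $q_A$ the size $r-g(A)$. Let $s$ be the sum of these sizes. A \emph{check} is a pair $c=(v,P)$ of one of the forms
\[
(v,\{p_A\})\ \text{ with }v\in A,\qquad (v,A\cup\{q_A\})\ \text{ with }v\in V.
\]
We say that $c$ is a check \emph{on} $v$ and put $s_c=s_v$.

Let $i$ range over $V$ and the checks. The first hop has channels $x_i$ of size $s_i$ and a channel $w$ of size $2s-r$. The second hop has channels $y_i$ of size $s_i$, channels $u_v$ of size $s_v$ for $v\in V$, and a channel $b$ of size $s-r$. These sizes define $\mu_g$. Writing $e\leftarrow P_e$, the dependencies are
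\[
y_i\leftarrow(x_i,w),\qquad b\leftarrow(x_V,w),\qquad x_v\leftarrow\big(u_v,(y_c)_{\text{all }c}\big),\qquad x_c\leftarrow\big(u_v,(y_{c'})_{c'\ne c},y_P,b\big)\ \text{ for }c=(v,P).
\]
The channels $w$ and $u_v$ may depend on the whole other hop.

(a) Let $h$ be a solution conditioned on $w$. The $x_i$ are independent with ranks $s_i$, each $y_i$ is a function of $x_i$, and $b$ is a function of $x_V$. Fix a check $c=(v,P)$ and put $U=\{u_v\}\cup\{x_{c'}:c'\ne c\}$. Then $x_c$, and hence $x_v$, is a function of $(U,x_P,b)$. In particular $(U,x_V)$ determines every $x_{c'}$, including $x_c$, so
\[
h(U|x_V)\ge\sum_{\text{all }c'}s_{c'}=\mu_g(U)\ge h(U).
\]
Thus $U$ is independent of $(x_V,b)$, and $h(x_v|x_P,b)=h(x_v|x_P,b,U)=0$.

Define the minor $f(J)=h(x_J|b)$ on $V$. It has $f(v)\le s_v$, $f(V)\ge s-(s-r)=r$, and $f(v|P)=0$ for every check $(v,P)$. For $A\subseteq[N]$ we get $f(A)\le f(p_A)\le g(A)$ and $f(A)\ge f(V)-f(q_A)\ge g(A)$.

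(b) Let the given subspaces span a space $L$ of dimension $r$. Represent $p_A$ by the sum of the subspaces indexed by $A$, and $q_A$ by a complement of that sum. Restricting the linear functionals on $L$ to all these subspaces gives an $r$-dimensional subspace of $\prod_{v\in V}\mathbb{F}_2^{s_v}$. Write it as the kernel of a matrix $G$ with $s-r$ rows. For a check $c=(v,P)$, the conditions $Gy_V=0$ and $y_P=0$ imply $y_v=0$. So there is a linear map $\theta_c$ with $y_v=\theta_c(y_P,Gy_V)$ for all $y_V$.

Let the second-hop variables be independent uniform binary vectors of the given sizes, and define
\begin{gather*}
x_v=u_v-\sum_{c\text{ on }v}y_c,\qquad x_c=x_v+y_c-\theta_c(y_P,b)\quad\text{for }c=(v,P),\\
w=\big((x_v-y_v)_{v\in V},\ b-Gy_V\big).
\end{gather*}
The term $y_c$ cancels in $x_c$, so the first hop has the required dependencies. If $w=0$, then $x_i=y_i$ for all $i$. By linearity, $x_i-y_i$ is a function of $w$. So $y_i$ is a function of $(x_i,w)$, $b$ is a function of $(x_V,w)$, and each $u_v$ is a function of the first hop. The hops have equal total size, so the map between them is a bijection and the first hop is uniform as well.
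\end{proof}

\subsection{What a Bounded Number of Variables Can See}

For a polymatroid $\phi$, let $\langle\phi\rangle$ be the smallest class that contains $\phi$ and is closed under (O1)--(O3).

\begin{Lemma}\label{lem:local}
Fix a ground set $E$ and an outer bound $\Sigma\subseteq\mathbb{R}^{2^k}$. The polymatroids $\phi$ on $E$ for which every member of $\langle\phi\rangle$ passes $\Sigma$ form a semialgebraic set.
\end{Lemma}

\begin{proof}
Consider the functions \eqref{eq:min} in which $f$ is a nonnegative combination of substitutions of $\phi$. They lie in $\langle\phi\rangle$ and include $\phi$. The condition $t\le f$ in \eqref{eq:min} says exactly that $h(\emptyset)=0$. These functions are closed under (O1), by substituting in $f$ and keeping $Z$. They are closed under (O2), by taking the disjoint union of the sets $Z$. They are closed under (O3), by adding to $Z$ one element that stands for the set being hashed. So they make up all of $\langle\phi\rangle$.

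Let such an $h$ have ground set $[k]$, and choose a minimizer $Y_J$ in \eqref{eq:min} for each $J\subseteq[k]$. Merge the elements of $Z$ that belong to exactly the same sets $Y_J$, adding their weights. Every $Y_J$ is still available, so $h$ is unchanged. We may therefore assume $|Z|\le2^{2^k}$.

On ground sets of this bounded size, $\phi$ has only finitely many substitutions. Hence the statement that all members of $\langle\phi\rangle$ on $[k]$ lie in $\Sigma$ is a first-order formula over the reals in the values of $\phi$. It defines a semialgebraic set by the Tarski--Seidenberg theorem. By (O1), it is equivalent to the condition in the lemma.
\end{proof}

Write $\Ent_N$ for the almost entropic polymatroids on $[N]$, and $\mathcal{R}_N$ for the closed conic hull of the rank functions of $N$ subspaces over $\mathbb{F}_2$. We need one special case of Chen's theorem.

\begin{Fact}[Chen {\cite[Theorem~4]{Chen}}]\label{fact:chen}
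There are $N$ and a linear map $T$ such that $T(\Ent_N)$ and $T(\mathcal{R}_N)$ both equal the set of finite nonnegative combinations of the vectors $(1,1/j,1/j^2)$, $j=1,2,\dots$.
\end{Fact}

\begin{Proposition}\label{prop:seed}
For every outer bound $\Sigma$ there are a weighted pattern $\cP$ with $\val^{\two}_{\Ent}(\cP)>1$ and a reversible $\phi$ that meets it, such that all rectangles of $\cP$ are full for $\phi$ and all members of $\langle\phi\rangle$ pass $\Sigma$.
\end{Proposition}

\begin{proof}
Take $N$ from Fact \ref{fact:chen} and the system of Lemma \ref{lem:encode}. Let $\mathcal{G}$ be the set of polymatroids $g$ on $[N]$ for which $\mu_g$ has a solution $\phi$ such that all members of $\langle\phi\rangle$ pass $\Sigma$. By Lemma \ref{lem:local}, $\mathcal{G}$ is a projection of a semialgebraic set, and so is semialgebraic.

Every $g\in\mathcal{R}_N$ is a limit of multiples of binary rank functions. By Lemma \ref{lem:encode}(b) and compactness, $\mu_g$ has a solution $\phi\in\Ent$. Then $\langle\phi\rangle\subseteq\Ent$, so $\mathcal{R}_N\subseteq\mathcal{G}$.

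If $\mathcal{G}\subseteq\Ent_N$, the cone in Fact \ref{fact:chen} equals $T(\mathcal{G})$ and is semialgebraic. But by strict convexity, that cone contains $(1,x,x^2)$ exactly when $x\in\{1,1/2,1/3,\dots\}$, and this set is not semialgebraic. Hence there is $g\in\mathcal{G}\setminus\Ent_N$. Scale it so that $\mu_g(E_1)=1$. By Lemma \ref{lem:encode}(a) there is no almost entropic solution, and Lemma \ref{lem:dep} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Take $\cP$ and $\phi$ from Proposition \ref{prop:seed}, and let $\cC=\langle\phi\rangle$. Let $\epsilon$ be the smallest demand of $\cP$, and fix $c>1$ with $\val^{\two}_{\Ent}(\cP)\ge c$. Starting from $\phi_1=\phi$ and $\cP_1=\cP$, define
\[
\phi_{j+1}=\phi_j\then\phi\then\phi_j,\qquad \cP_{j+1}=\{(B*B',\delta\delta'):(B,\delta)\in\cP,\ (B',\delta')\in\cP_j\}.
\]
By Lemma \ref{lem:sandwich}(a), $\phi_j\in\cC$ meets $\cP_j$, whose smallest demand is $\epsilon^j$. We claim that $\val^{\two}_{\Ent}(\cP_j)\ge c^j$. If this holds for $j$ and a lossless $h\in\Ent$ meets $\cP_{j+1}$, then $\widehat h/c^j$ meets $\cP$ by Lemma \ref{lem:sandwich}(b). So $|h|\ge c^{j+1}$, and the claim follows by induction.

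For (a), choose $j$ with $c^j>2C$ and apply Propositions \ref{prop:class} and \ref{prop:real}. For (b), apply Proposition \ref{prop:real} directly to $\cP_j$ to obtain
\[
1+\tau^{\two}\ge\tfrac12(c/\epsilon)^j,\qquad 1+\beta^{\two}_\Sigma\le\epsilon^{-j}.
\]
Any $\gamma\in(0,1)$ with $(c/\epsilon)^{1-\gamma}>1/\epsilon$ works for all large $j$.
\end{proof}

\begin{Remark}
The gap in Theorem \ref{thm:2}(b) cannot be more than polynomial. Let $h$ be feasible for $\beta^{\two}$, with $|h|=1$ and $h(M)=\epsilon$. The chain rule along each hop gives probability vectors $x$ on $E_1$ and $y$ on $E_2$. They satisfy $x(S),y(T)\ge\epsilon$ whenever $(S,T)$ is the complement of a wiretap set. Routing an amount $x_iy_j$ along each path $(i,j)$ hides at least $\epsilon^2$ from every wiretapper. By Lemma \ref{lem:code}, $1+\tau^{\two}\le(1+\beta^{\two})^2$, so $\gamma\le1/2$.
\end{Remark}

\section{Conclusion}\label{sec:con}

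On a single hop, linear codes and the cut-set bound give the minimum size of the key exactly \cite{ChY}. With one relay and sufficiently many channels, neither linear codes nor any fixed finite list of information inequalities give it within a constant factor. Table \ref{tab:sum} summarizes the gaps.

\begin{table}[!htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
Comparison & Class-I & Class-II\\ \hline
Codes obeying Ingleton's inequality vs.\ all codes & unbounded & unbounded\\ \hline
Optimum vs.\ Shannon bound & unbounded & polynomial$^\dagger$\\ \hline
Optimum vs.\ any fixed semialgebraic outer bound & unbounded$^\dagger$ & polynomial$^\dagger$\\ \hline
\end{tabular}
\caption{Gaps proved on three nodes. Entries marked $\dagger$ use Fact \ref{fact:chen}.}
\label{tab:sum}
\end{table}

Our patterns have very many channels and say nothing about the $(3,3)$ network. We have not determined whether the unbounded gaps in the table are polynomial. For linear codes in Class-II, the proof of Theorem \ref{thm:2} would give a polynomial gap from any dependency system that has an almost entropic solution but none in $\Ing$. We also leave open an explicit exponent for the Shannon bound, and whether $\gamma$ can approach $1/2$.

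\end{document}
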